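# Estimation of Low-Rank, Self-Similar Multivariate Additive Models with Nearly $n^2$ Predictors and No Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multivariate additive models with $n$ observations, $p\ge 4n$ predictors and $q$ responses, in which no component function need vanish. The coefficient tensor has bounded rank along the predictor mode, and its other two ranks are unrestricted. Existing theory for low-rank additive models requires $n>p$ or sparsity. We show that a *large* rank along the response mode can replace both. For well-conditioned random designs and Gaussian errors, we construct a polynomial-time estimator whose risk is governed by a singular value, of index about $p/n$, of the vector-valued components. We then consider components of smoothness $d>1/2$ that are self-similar: their first $s$ singular values decay no faster than the smoothness requires, where $s$ lies between roughly $p/n$ and $\min(n,q)$. On this class the estimator is minimax up to logarithmic factors at every noise level, the lower bound being proved for uniform designs and spherical errors. When the components have unit size on average, the errors have unit variance, $s=n$ and $q\ge\max(n,n^{4d-3})$, the rate per component is
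$$(np)^{-2d/(2d+1)}+(p/n^2)^{2d},$$
truncated at one. In that setting, consistent estimation is possible for $p\le n^{2-\varepsilon}$ and impossible for $p\ge4n^2$.

**Keywords:** Dense models; High dimensionality; Minimax rates; Splines; Tucker decomposition.

## 1 Introduction

Additive models allow nonlinear effects while keeping the convergence rate of univariate smoothing (Stone, 1985). With several responses, the model is
$$y_i=\mu+\sum_{j=1}^p f_j(x_{ij})+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the pairs $(x_i,y_i)\in[0,1]^p\times\mathbb R^q$ are i.i.d., $f_j=(f_{j1},\dots,f_{jq})^{\mathrm T}$ and $\int_0^1 f_j=0$. When $p$ exceeds $n$, it is customary to assume that most of the $f_j$ vanish (Meier et al., 2009; Raskutti et al., 2012).

Liu, Lian and Huang (2024) proposed an alternative for components that are all nonzero but related. They arranged the spline coefficients in a third-order tensor, indexed by predictor, basis function and response, and assumed small Tucker ranks $(r_1,r_2,r_3)$. Their rate concerns the global solution of a nonconvex problem. It requires a nonsingular spline Gram matrix, hence $n>pK$ for $K$ basis functions, and for larger $p$ they return to sparsity. This leaves open whether tensor structure by itself can handle $p\gg n$.

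A negative answer seems natural, since even a tensor of ranks $(1,1,1)$ contains an unrestricted vector of $p$ coefficients. We show that the obstacle in this example is the small response rank. Only $r_1$ should be small. When different responses depend on the predictors through sufficiently different nonlinear functions, $p$ can be nearly $n^2$.

Our results assume a bounded rank $r_1$, smooth components, a well-conditioned design and Gaussian errors. The contributions are the following.

- First, we give a polynomial-time search for the predictor-mode factor. For $p$ slightly below $n^2$ or smaller, and $q$ slightly below $n$ or smaller, it captures the signal in all but about $p/n$ response directions, up to the noise and spline errors (Theorem 1). No lower bound on any singular value is needed.
- Second, for the same range of $p$ and any $q$, we bound the risk of the resulting estimator in terms of one singular value of the components (Theorem 2).
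- Finally, we determine the minimax rate over self-similar components up to logarithmic factors (Theorem 3). With enough responses, a small random perturbation of any model is self-similar (Proposition 1). If the signal-to-noise ratio is at most polynomial in $n$, no condition on the singular values permits $p\gg n^2\log n$ (Theorem 4).

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. The $k$-th largest eigenvalue of a symmetric matrix is $\gamma_k(\cdot)$, taken to be zero if $k$ exceeds its size. The projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$, and $\mathbf e_j$ is a coordinate vector. For a matrix function $G$ on $[0,1]$, let $\|G\|_2^2=\int\|G(u)\|^2du$ and $\|G\|_\infty=\sup_u\|G(u)\|$. If $G$ has $p$ rows, put $G[x]=\sum_jG(x_j)^{\mathrm T}\mathbf e_j$. With $F(u)=(f_{jl}(u))\in\mathbb R^{p\times q}$, the model reads $y=\mu+F[x]+\epsilon$, and the loss is $\|\widehat F-F\|_2^2=\sum_{j,l}\int(\widehat f_{jl}-f_{jl})^2$.

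Section 2 presents the estimator, related work and the upper bounds. Section 3 treats optimality, Section 4 computation, and Section 5 concludes. Proofs and a table of notations are in the Appendix.

## 2 Tensor estimation with more predictors than observations

### 2.1 Splines for component functions

Fix an integer $t$ and divide $[0,1]$ into $K$ equal intervals. We use splines of order $t$ with knots of full multiplicity, that is, piecewise polynomials of degree less than $t$. Let $b(u)\in\mathbb R^{tK-1}$ be an orthonormal basis of those with integral zero. Expansion in Legendre polynomials shows that every spline $h$ satisfies, on each interval $I$,
$$\sup_I h^2\le t^2K\int_Ih^2,\qquad\text{and hence}\qquad\|b(u)\|^2\le t^2K. \tag{2}$$
Let $F_K$ be the entrywise $L_2$ projection of $F$ onto the splines. Its coefficients in the basis $b$ form the coefficient tensor.

Let $B(x)$ be the matrix with rows $b(x_1)^{\mathrm T},\dots,b(x_p)^{\mathrm T}$. For a subspace $\mathcal V\subset\mathbb R^p$ with orthonormal basis matrix $V$, define the reduced regressors
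$$z_{\mathcal V}(x)=\big(1,\ \mathrm{vec}(B(x)^{\mathrm T}V)^{\mathrm T}\big)^{\mathrm T}.$$
Then $\mu+(P_{\mathcal V}F_K)[x]$ is a linear function of $z_{\mathcal V}(x)$.

### 2.2 Estimating the predictor mode of the tensor

Let $\mathcal A\subset\mathbb R^p$ be the span of the columns of all the matrices $F(u)$. Its dimension bounds the rank $r_1$ for every $K$. Each $v\in\mathcal A$ defines a curve $F(u)^{\mathrm T}v=\sum_jv_jf_j(u)$ in $\mathbb R^q$. We measure how many directions these curves occupy by
$$\Gamma_v=\int_0^1F(u)^{\mathrm T}vv^{\mathrm T}F(u)\,du,\qquad \lambda_k(F)=\min_{v\in\mathcal A,\ \|v\|=1}\gamma_k(\Gamma_v)^{1/2},$$
with $\lambda_k(0)=0$. Linear components have $\lambda_2(F)=0$, so the gain described below is due to nonlinearity.

An informal count motivates the method. Suppose $f_j=a_j\phi$, where the curve $\phi$ spans $R$ directions. Each observation gives $R$ equations, so learning $a$ calls for $nR\gtrsim p$. Fitting such a curve calls for $n\gtrsim R$. The two requirements are compatible as long as $p\lesssim n^2$. The difficulty is that most directions of a smooth curve are very weak, and least squares gives them little weight. We therefore rescale the residuals repeatedly.

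Put $\ell=\lceil\log n\rceil$ and
$$K=\lfloor n/\ell^9\rfloor,\qquad R=\lceil\ell^5p/n\rceil,\qquad n_0=\lfloor n/\ell^6\rfloor,\qquad n_b=\lfloor n/(6\ell^3)\rfloor. \tag{3}$$

**Subspace search.** Start from $\mathcal V=\{0\}$ and run $\ell^2$ rounds of $\ell$ steps. Each step uses two new batches of $n_b$ observations.

1. On the first batch, regress $y$ on $z_{\mathcal V}(x)$ by least squares, and call the fitted function $\widehat h$.
2. In the first step of a round only, compute the average $\widehat S$ of the outer products of these residuals. Let $W$ have columns $w_k/\gamma_k(\widehat S)^{1/2}$, $k\le R$, where the $w_k$ are the leading orthonormal eigenvectors of $\widehat S$. If $\gamma_R(\widehat S)=0$, skip the round.
3. On the second batch, form the $p\times(tK-1)R$ matrix
$$\widehat G=\frac1{n_b}\sum_iB(x_i)\otimes\{W^{\mathrm T}(y_i-\widehat h(x_i))\}^{\mathrm T},$$
and enlarge $\mathcal V$ by its leading left singular vector.

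The output $\widehat{\mathcal V}$ has dimension at most $\ell^3$.

**The estimator.** The inputs are $\lambda>0$, $L>0$ and an integer $1\le K_1\le K$. The three stages use disjoint observations.

1. Let $Y_0$ be the $n_0\times q$ matrix of the first $n_0$ responses, and set
$$M=\{Y_0Y_0^{\mathrm T}-\gamma_{n_0}(Y_0Y_0^{\mathrm T})I+n_0\lambda^2I\}^{-1/2}Y_0. \tag{4}$$
2. Run the subspace search on the compressed data $(x_i,My_i)$.
3. On $\lfloor n/3\rfloor$ further observations, regress $y$ on $z_{\widehat{\mathcal V}}(x)$, now built from $K_1$ intervals. Project the resulting estimate of $F$ onto the ball $\{\|G\|_2\le L\}$, and call the result $\widehat F$.

### 2.3 Relation to earlier work

The closest work is Liu et al. (2024), from which we take the tensor formulation. He et al. (2022) use a shared function space for a single response. Ferrere et al. (2026) obtain minimax rates for additive regression with dependent predictors of growing dimension, without low-rank structure.

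If $\dim\mathcal A=1$ and $F$ is exactly a spline, (1) is a bilinear regression on the matrix $B(x)$. Parametric models of this type, and tensor-on-tensor regression more generally, are studied by Hoff (2015), Chen and Tang (2024) and Luo and Zhang (2024). A guarantee that is uniform over all tensors of bounded rank covers response rank one, and so cannot hold for $n\ll p$. Our setting also involves rapidly decaying singular values and a spline error, and their interaction produces the term $(p/n^2)^{2d}$.

Two ingredients of the search are borrowed. The use of response rank to reduce the sample size, together with renormalization of the residuals in a greedy method, comes from rank-aware joint sparse recovery (Davies and Eldar, 2012). Adding a leading singular vector of the gradient and refitting follows Shalev-Shwartz et al. (2011).

In multitask representation learning (Tripuraneni et al., 2021; Cai et al., 2026), each task brings its own design points. Here all responses share the same $n$ points.

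### 2.4 Asymptotic properties

The assumptions involve fixed constants $\kappa\ge1$, $r\ge1$ and $d\in(1/2,t)$.

**(A1)** (a) For all $c\in\mathbb R$ and all square-integrable $h_j$ with $\int h_j=0$,
$$\kappa^{-1}\Big(c^2+\sum_j\int h_j^2\Big)\le\mathbb E\Big(c+\sum_jh_j(x_j)\Big)^2\le\kappa\Big(c^2+\sum_j\int h_j^2\Big).$$
(b) For all nonnegative $h_j$, $\ \mathbb E\prod_jh_j(x_j)\le\kappa\prod_j(\int h_j^\kappa)^{1/\kappa}$.

**(A2)** The error $\epsilon\sim N(0,\Sigma)$ is independent of $x$, with $\Sigma$ unknown and $\|\Sigma\|_{op}\le\sigma^2$. We allow $\sigma=0$.

**(A3)** $F$ is continuous, $\|F\|_\infty\le L$, and its $t$-th differences satisfy $\|\Delta_h^tF(u)\|\le Lh^d$ whenever $0\le u<u+th\le1$.

**(A4)** $\dim\mathcal A\le r$.

Assumption (A1) holds if the density of $x$ lies between $1/\kappa$ and $\kappa$, as in Liu et al. (2024). It also holds for a Gaussian copula whose correlation matrix has eigenvalues in $[1/\kappa,\kappa]$. In that case, (a) follows from a Hermite expansion, because the entrywise powers of the correlation matrix have eigenvalues in the same interval, and (b) is Theorem 1(i) of Chen et al. (2015). Nothing is assumed about the full sample Gram matrix.

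The radius $L$ in (A3) may vary with $n,p,q$. If every $f_{jl}$ lies in a fixed Hölder ball of order $d$, then (A3) holds with $L^2\asymp pq$. Assumption (A4) is the basis-free form of $r_1\le r$.

Constants $c,C>0$ depend only on $\kappa,r,d,t$, and all statements are for $n$ large in terms of these. A statement holds *with high probability* if, for each fixed $D$, it holds with probability at least $1-n^{-D}$, with constants that may also depend on $D$.

**Theorem 1.** *Assume (A1)–(A4), $4n\le p\le n^2/\ell^{12}$ and $q\le n_0$. With high probability, the subspace search applied to $(x_i,y_i)$ satisfies*
$$\gamma_R\Big(\int_0^1F(u)^{\mathrm T}(I-P_{\widehat{\mathcal V}})F(u)\,du\Big)\le C\Big(\sigma^2+\frac{L^2K^{-2d}}R\Big).$$

**Remark 1.** Equivalently, $\|(I-P_{\widehat{\mathcal V}})Fw\|_2^2$ obeys this bound for all unit vectors $w$ in a subspace of codimension less than $R$. Any larger loss from reducing the predictors to $\widehat{\mathcal V}$ is confined to about $p/n$ response directions. The search uses none of $\sigma,L,d,r,\kappa$.

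**Theorem 2.** *Assume (A1)–(A4), $4n\le p\le n^2/\ell^{12}$ and $0<\lambda\le\lambda_{3R}(F)$. For any $q$,*
$$\mathbb E\|\widehat F-F\|_2^2\le CL^2\psi+CL^2K_1^{-2d}+C\ell^3\frac{K_1q\sigma^2}n,\qquad\text{where}\quad\psi=\frac{L^2K^{-2d}}{R\lambda^2}+\frac{\sigma^2}{\lambda^2}+\frac{\sigma^4q}{n_0\lambda^4}.$$

**Remark 2.** Up to $\ell^3$, the last two terms of the risk bound are the bias and variance that would arise if $\mathcal A$ were known. The term $L^2\psi$ is the cost of learning $\mathcal A$. It depends on $p$ only through the index $R$.

## 3 Minimax rates for self-similar components

Smoothness of order $d$ forces $\lambda_k(F)\le CLk^{-d-1/2}$. We consider models that attain this order up to index $s$. For a fixed $\beta>0$, on which constants may now depend, let
$$\mathcal F_s=\big\{F:\ \text{(A3) and (A4) hold, and }\lambda_k(F)\ge\beta Lk^{-d-1/2}\text{ for all }k\le s\big\}.$$
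We call these models self-similar, by analogy with the condition used for adaptive confidence bands (Giné and Nickl, 2010). The next result shows in what sense they are typical. Put $g_k(u)=\sqrt2\cos(4\pi ku)$ and $g(u)=(k^{-d-1/2}g_k(u))_{k\le s}$.

**Proposition 1.** *Let $F$ satisfy (A3), with $\mathcal A$ contained in the span of orthonormal vectors $a_1,\dots,a_r$, and let $q\ge8rs$. Let $\Xi_1,\dots,\Xi_r$ be $q\times s$ matrices with independent $N(0,1/q)$ entries. For $\delta>0$ put*
$$F^\delta(u)=F(u)+\delta L\sum_{i\le r}a_i\{\Xi_ig(u)\}^{\mathrm T}.$$
*With probability at least $1-2e^{-cq}$, $F^\delta$ satisfies (A3) with radius $(1+C\delta)L$, satisfies (A4), and has $\lambda_k(F^\delta)\ge\delta Lk^{-d-1/2}/4$ for all $k\le s$.*

Write $\nu=\sigma^2/L^2$ and define
$$\mathcal R=\inf_{\widehat F}\sup_{F\in\mathcal F_s}\frac{\mathbb E\|\widehat F-F\|_2^2}{L^2},$$
$$\rho=\Big(\frac{\nu q}n\Big)^{\frac{2d}{2d+1}}+\Big(\frac p{n^2}\Big)^{2d}+\nu\Big(\frac pn\Big)^{2d+1}+\frac{\nu^2q}n\Big(\frac pn\Big)^{4d+2}. \tag{5}$$

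**Theorem 3.** *Let $p\ge4n$, $1\le s\le\min(n,q)$ and $0<\beta\le\beta_0$, where $\beta_0>0$ depends only on $d$ and $t$.*

*(i) Under (A1) and (A2), if $s\ge\min(3R,n)$, then $\mathcal R\le\ell^{C}\min(1,\rho)$. The bound is attained in polynomial time by an estimator that uses $\sigma,L,d,\beta$.*

*(ii) If $x$ is uniform on $[0,1]^p$ and $\Sigma=\sigma^2I$, then $\mathcal R\ge\ell^{-C}\min(1,\rho)$. If moreover $s\le p/(4n)$, then $\mathcal R\ge c$.*

**Remark 3.** Take $\sigma=1$ and $L^2=pq$, so that $\mathcal R$ is the error per component function. Let $s=n$ and $q\ge\max(n,n^{4d-3})$. The third term of (5) is then at most the second, and the fourth is at most the square of the second. Up to logarithmic factors, the minimax rate is
$$\min\big\{1,\ (np)^{-2d/(2d+1)}+(p/n^2)^{2d}\big\}.$$
For $d=1$, for instance, $q=n$ responses give consistency for $p\le n^{2-\varepsilon}$. Part (ii) rules out consistency for $p\ge4n^2$.

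**Remark 4.** The second term of (5) persists without noise. Determining $\mathcal A$ requires the directions of index about $p/n$, and these can be masked by oscillations too fine for $n$ observations to resolve. The last two terms resemble the two regimes of singular subspace estimation (Cai and Zhang, 2018), evaluated at that index.

The limit $n^2$ is not particular to the class $\mathcal F_s$. It remains when the curve is known up to a rotation, whatever its singular values are.

**Theorem 4.** *Assume (A1) and (A2) with $\Sigma=\sigma^2I$ and $\sigma>0$. Let $\phi:[0,1]\to\mathbb R^q$ have $\int\phi=0$ and $\int\|\phi\|^2=L^2$. Let $\mathcal G$ consist of all $F=a(O\phi)^{\mathrm T}$ with $\|a\|=1$ and $O$ orthogonal. If $p$ is large and $n^2\log\{1+\kappa L^2/(n\sigma^2)\}\le cp$, then*
$$\inf_{\widehat F}\sup_{F\in\mathcal G}\mathbb E\|\widehat F-F\|_2^2\ge cL^2.$$

## 4 Computation

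The estimator consists of $O(\ell^3)$ least squares fits and spectral decompositions, and it needs no starting value. We count exact arithmetic operations and charge cubic cost for a spectral decomposition. By (3), $\widehat G$ has $O(p)$ columns, so one step of the search costs $O(p^3)$. The compression and the final fit cost $O(n^2q+p^3)$ when $\widehat F$ is stored in factored form. The total is $O(\ell^3p^3+n^2q)$.

## 5 Conclusion

The ranks of the coefficient tensor play different roles when $p>n$. A small predictor rank reduces the number of unknowns, while a large response rank increases the number of equations per observation. Under the assumptions of Theorem 3, and with enough responses or little noise, this allows $p$ to approach $n^2$ without sparsity.

The results are asymptotic. The logarithmic factors and the sample splitting were chosen to simplify the proofs, and we make no claim about performance at moderate sample sizes. We have not treated a growing rank $r$, or a data-driven choice of $\lambda$, $L$ and $K_1$.

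## Appendix: Proofs

Besides the lemmas of Fano and Assouad (Tsybakov, 2009), we use the following results.

**(F1)** For an $N\times k$ standard Gaussian matrix, the largest singular value is at most $\sqrt N+\sqrt k+z$, and the $k$-th is at least $\sqrt N-\sqrt k-z$. Each bound fails with probability at most $e^{-z^2/2}$ (Davidson and Szarek, 2001).

**(F2)** For independent standard normal $Z_i$ and weights $w_i\ge0$, we have $|\sum w_i(Z_i^2-1)|\le2\|w\|\sqrt z+2z\max w_i$ with probability at least $1-2e^{-z}$ (Laurent and Massart, 2000).

**(F3)** Independent centered vectors with $\|X_j\|\le c_j$ satisfy $\mathbb P(\|\sum X_j\|>z)\le2\exp\{-z^2/(2\sum c_j^2)\}$ (Pinelis, 1994).

**(F4)** Let $X_i$ be independent $k_1\times k_2$ matrices with $\|X_i\|_{op}\le U$. If they are centered and both $\sum\mathbb EX_iX_i^{\mathrm T}$ and $\sum\mathbb EX_i^{\mathrm T}X_i$ have operator norm at most $v$, then
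$$\mathbb P\Big(\Big\|\sum X_i\Big\|_{op}>z\Big)\le(k_1+k_2)\exp\{-z^2/(2v+2Uz/3)\}.$$
If instead they are positive semidefinite with $\sum\mathbb EX_i\succeq vI$, then $\sum X_i\succeq vI/2$ with probability at least $1-k_1e^{-v/(8U)}$ (Tropp, 2012).

**(F5)** For a smooth likelihood and a Gaussian prior on $\mathbb R^k$, the Bayes risk under squared error is at least $k^2/(I_0+I_1)$. Here $I_0$ is the trace of the Fisher information of the prior, and $I_1$ is the prior mean of the trace of the Fisher information of the data (the van Trees inequality; Gill and Levit, 1995).

Whitney's theorem bounds the error of best uniform approximation by polynomials of degree less than $t$ on an interval by a constant times the largest $t$-th difference on it (DeVore and Lorentz, 1993). Apply it to $\langle F(u),U\rangle$ for each $U$ with $\|U\|=1$. Since the spline projection is bounded in the supremum norm by (2), assumption (A3) gives
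$$\|F-F_k\|_\infty\le CLk^{-d}\quad\text{for every }k\ge1. \tag{6}$$
In particular, for some $\bar L\le CL$,
$$\|F_K\|_2\le\bar L,\qquad\|F-F_K\|_\infty\le\alpha:=\bar LK^{-d}. \tag{7}$$
**The proof of Theorem 1 uses (A3) only through (7).**

Write $\eta=(F-F_K)[x]$ and $\tau=\sigma^2+\alpha^2/R$. By (A1)(a), $\kappa^{-1}I\preceq\mathbb Ez_{\mathcal V}z_{\mathcal V}^{\mathrm T}\preceq\kappa I$. Through the end of the proof of Theorem 2 we assume $4n\le p\le n^2/\ell^{12}$, so that $R\le n_0$ and $\ell KR\le p$.

### Preliminary lemmas

We say that a variable $X\ge0$ has *scale* $v$ if $\mathbb Ee^{cX/v}\le C$. It is then at most $C\ell v$ with high probability.

**Lemma 1.** *For fixed $\mathcal V$, the variables $\|z_{\mathcal V}\|^2$, $\|\eta\|^2$ and $\|\epsilon\|^2$ have scales $(1+\dim\mathcal V)K$, $\alpha^2$ and $q\tau$, respectively. The first statement holds for any number of intervals. With high probability, $\|B(x)\|_{op}^2\le Cp$.*

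*Proof.* Let $X=\sum_jh_j(x_j)$, where the $h_j$ are vector-valued, $\int h_j=0$ and $\sum\|h_j\|_\infty^2\le v$. Let $\mathbb E_0$ denote expectation under the uniform law. By (A1)(b), $\mathbb Ee^{\theta^{\mathrm T}X}\le\kappa(\mathbb E_0e^{\kappa\theta^{\mathrm T}X})^{1/\kappa}$. Averaging over $\theta\sim N(0,2cI/v)$ and using Jensen's inequality gives
$$\mathbb Ee^{c\|X\|^2/v}\le\kappa\big(\mathbb E_0e^{c\kappa^2\|X\|^2/v}\big)^{1/\kappa}.$$
By (F3), this is bounded when $c=1/(4\kappa^2)$.

For $z_{\mathcal V}$, take $h_j=V^{\mathrm T}\mathbf e_j\otimes b$ and use (2). For $\eta$, row $j$ of $F-F_K=P_{\mathcal A}(F-F_K)$ has norm at most $\alpha\|P_{\mathcal A}\mathbf e_j\|$, and $\sum_j\|P_{\mathcal A}\mathbf e_j\|^2\le r$. The claim for $\epsilon$ follows from (F2).

Let $N_I$ count the coordinates of $x$ in the interval $I$. By (2), $\|B\|_{op}^2\le t^2K\max_IN_I$. By (A1)(b), $\mathbb Ee^{N_I}\le\kappa e^{Cp/K}$. Since $p/K\ge\ell^9$, Markov's inequality and a union bound finish the proof. ∎

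**Lemma 2.** *Let $X$ be a random matrix whose dimensions and $\mathbb E\|X\|_{op}^2$ are at most $n^C$. Suppose that $\|X\|_{op}\le U$ on an event $\mathcal E$ of high probability, and that $\mathbb EXX^{\mathrm T}1_{\mathcal E}$ and $\mathbb EX^{\mathrm T}X1_{\mathcal E}$ have operator norm at most $v$. With high probability, the mean $\bar X$ of $N\le n$ independent copies satisfies*
$$\|\bar X-\mathbb EX\|_{op}\le C\sqrt{v\ell/N}+CU\ell/N+1/n.$$

*Proof.* Apply (F4) to centered copies of $X1_{\mathcal E}$. With high probability no copy is affected by the truncation. By the Cauchy–Schwarz inequality, the truncation changes the expectation by at most $1/n$. ∎

Let $h_{\mathcal V}$ be the population least squares fit of $y$ on $z_{\mathcal V}$, and put $S(\mathcal V)=\mathbb E(y-h_{\mathcal V})(y-h_{\mathcal V})^{\mathrm T}$. This matrix decreases as $\mathcal V$ grows. Applying (A1)(a) to $w^{\mathrm T}(y-h_{\mathcal V})$ for each $w$ gives
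$$\kappa S(\mathcal V)\succeq\int F^{\mathrm T}(I-P_{\mathcal V})F\succeq\int F_K^{\mathrm T}(I-P_{\mathcal V})F_K. \tag{8}$$

**Lemma 3.** *Let $q\le n_0$, and fix $\mathcal V$ of dimension at most $\ell^3$. Put $S=S(\mathcal V)$, $\omega=(z_{\mathcal V}^{\mathrm T},y^{\mathrm T})^{\mathrm T}$ and $\Omega=\mathbb E\omega\omega^{\mathrm T}+\mathrm{diag}(0,\tau I_q)$. Then $\omega^{\mathrm T}\Omega^{-1}\omega$ has scale $n_0$. For $\delta_n=C\ell^{-1/2}$, the fit on one batch satisfies, with high probability,*
$$(1-\delta_n)(S+\tau I)\preceq\widehat S+\tau I\preceq(1+\delta_n)(S+\tau I), \tag{9}$$
$$\mathbb E(\widehat h-h_{\mathcal V})(\widehat h-h_{\mathcal V})^{\mathrm T}\preceq3\delta_n(S+\tau I), \tag{10}$$
*where the expectation in (10) is over a new observation.*

*Proof.* Every linear form in $\omega$ can be written as
$$\theta^{\mathrm T}z_{\mathcal V}+w^{\mathrm T}y=\tilde\theta^{\mathrm T}z_{\mathcal V+\mathcal A}+w^{\mathrm T}(\eta+\epsilon).$$
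Its second moment is at least $\|\tilde\theta\|^2/\kappa$, by (A1)(a) and because $F-F_K$ is orthogonal to the splines. The Cauchy–Schwarz inequality therefore gives
$$\omega^{\mathrm T}\Omega^{-1}\omega\le\kappa\|z_{\mathcal V+\mathcal A}\|^2+\|\eta+\epsilon\|^2/\tau.$$
By Lemma 1, this has scale $\ell^3K+R+q\le Cn_0$.

Apply Lemma 2 to $\Omega^{-1/2}\omega\omega^{\mathrm T}\Omega^{-1/2}$ with $U=v=C\ell n_0$. Since $\ell^2n_0/n_b\le C/\ell$, the empirical version of $\Omega$ lies between $(1-\delta_n)\Omega$ and $(1+\delta_n)\Omega$. Minimizing the quadratic forms over $\theta$ gives (9). Evaluating them at the fitted coefficients gives
$$(1-\delta_n)\big[\mathbb E\{w^{\mathrm T}(y-\widehat h)\}^2+\tau\|w\|^2\big]\le w^{\mathrm T}(\widehat S+\tau I)w.$$
Now (10) follows from (9) and the identity $\mathbb E\{w^{\mathrm T}(y-\widehat h)\}^2=w^{\mathrm T}Sw+\mathbb E\{w^{\mathrm T}(\widehat h-h_{\mathcal V})\}^2$. ∎

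### Proof of Theorem 1

Let $C_0=80\kappa^3$. Call a round *active* if its starting space $\mathcal V$ has $\gamma_R(S(\mathcal V))\ge C_0\tau$. We show that each active round halves a determinant. Every probability bound is applied conditionally on the earlier batches, and we take a union bound over the $2\ell^3$ batches.

*Step 1: rescaling.* Consider an active round, starting at $\mathcal V$ and ending at $\mathcal V'$. By (9), $\gamma_R(\widehat S)\ge C_0\tau/2$. As $W^{\mathrm T}\widehat SW=I$, a second use of (9) gives
$$\tau\|W\|_{op}^2\le2/C_0,\qquad W^{\mathrm T}S(\mathcal V)W\succeq I/2,\qquad W^{\mathrm T}\{S(\mathcal V)+\tau I\}W\preceq2I. \tag{11}$$
For $\mathcal U\supset\mathcal V$ define
$$\mathcal L(\mathcal U)=\mathrm{tr}\,W^{\mathrm T}S(\mathcal U)W,\qquad\mathcal M(\mathcal U)=\|(I-P_{\mathcal U})F_KW\|_2^2,\qquad\mathcal N=\mathbb E\|W^{\mathrm T}(\eta+\epsilon)\|^2.$$
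Then $\mathcal N\le\|W\|_{op}^2(\kappa\alpha^2+R\sigma^2)\le2\kappa R/C_0$. We use the decomposition
$$y=\mu+(P_{\mathcal U}F_K)[x]+((I-P_{\mathcal U})F_K)[x]+\eta+\epsilon. \tag{12}$$
Together with (8), it yields
$$\mathcal M(\mathcal U)/\kappa\le\mathcal L(\mathcal U)\le2\kappa\mathcal M(\mathcal U)+2\mathcal N. \tag{13}$$

*Step 2: accuracy of $\widehat G$.* Let $\mathcal U$ be the current space at some step of the round. Put
$$\xi=W^{\mathrm T}(y-h_{\mathcal U}),\qquad\widehat\xi=W^{\mathrm T}(y-\widehat h),\qquad G=\mathbb E\,B\otimes\xi^{\mathrm T}.$$
By (10), (11) and $S(\mathcal U)\preceq S(\mathcal V)$,
$$\mathbb E\|\widehat\xi-\xi\|^2\le6\delta_nR,\qquad\mathbb E\widehat\xi\widehat\xi^{\mathrm T}+\tau W^{\mathrm T}W\preceq3I.$$
In the notation of Lemma 3 for $\mathcal U$, the second inequality says that $\widehat\xi=J\omega$ with $J\Omega J^{\mathrm T}\preceq3I$. Hence $\|\widehat\xi\|^2\le3\omega^{\mathrm T}\Omega^{-1}\omega$.

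Let $X=B\otimes\widehat\xi^{\mathrm T}$. The event $\mathcal E=\{\|B\|_{op}^2\le Cp,\ \|\widehat\xi\|^2\le C\ell n_0\}$ has high probability, and on it $\|X\|_{op}^2\le U^2:=Cp\ell n_0$. We have
$$\mathbb EX^{\mathrm T}X1_{\mathcal E}=\mathbb E(B^{\mathrm T}B\otimes\widehat\xi\widehat\xi^{\mathrm T})1_{\mathcal E}\preceq CpI.$$
For a fixed unit vector $a$, the variable $\|B^{\mathrm T}a\|^2$ has scale $K$ by Lemma 1. Therefore
$$\mathbb E\|X^{\mathrm T}a\|^21_{\mathcal E}\le C\ell K\,\mathbb E\|\widehat\xi\|^2+U^2\,\mathbb P(\|B^{\mathrm T}a\|^2>C\ell K)\le C\ell KR\le Cp.$$
Lemma 2 now gives $\|\widehat G-\mathbb EX\|_{op}\le C\sqrt{p\ell/n_b}\le C\sqrt{R/\ell}$. By (A1)(a), $\|\mathbb EX-G\|^2\le\kappa\mathbb E\|\widehat\xi-\xi\|^2$. Thus
$$\|\widehat G-G\|_{op}\le C\ell^{-1/4}\sqrt R. \tag{14}$$

*Step 3: progress within the round.* The spline coefficients of $(I-P_{\mathcal U})F_KW$, arranged like $G$, form a matrix of rank at most $r$ and squared Frobenius norm $\mathcal M(\mathcal U)$. Since $\xi$ is orthogonal to $z_{\mathcal U}$, (12) gives
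$$\mathcal L(\mathcal U)=\mathbb E\,\xi^{\mathrm T}W^{\mathrm T}y\le\|G\|_{op}\sqrt{r\mathcal M(\mathcal U)}+\sqrt{\mathcal L(\mathcal U)\mathcal N}.$$
By (13),
$$\sqrt{\mathcal L(\mathcal U)}\le\sqrt{r\kappa}\,\|G\|_{op}+\sqrt{\mathcal N}. \tag{15}$$

Let $v$ be the unit vector added at this step. Subtracting $\kappa^{-1}\mathbb E(\xi v^{\mathrm T}B)\,B^{\mathrm T}v$ from $\xi$ lowers $\mathbb E\|\xi\|^2$ by at least $\|G^{\mathrm T}v\|^2/\kappa$, by (A1)(a). So the step lowers $\mathcal L$ by at least this amount. Because $\mathcal L(\mathcal V)\le2R$, one of the $\ell$ steps has $\|G^{\mathrm T}v\|^2\le2\kappa R/\ell$. At that step,
$$\|G\|_{op}\le\|G^{\mathrm T}v\|+2\|\widehat G-G\|_{op}\le C\ell^{-1/4}\sqrt R.$$
By (15) and monotonicity, $\mathcal L(\mathcal V')\le3\kappa R/C_0$ for large $n$. Combining this with $\mathcal L(\mathcal V)\ge R/2$ and (13), we obtain
$$\mathcal M(\mathcal V')\le3\kappa^2R/C_0,\qquad\mathcal M(\mathcal V)\ge R/(8\kappa). \tag{16}$$

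*Step 4: the number of active rounds.* The matrix $W$ changes between rounds, so we need a measure of progress that does not involve it. Let $A$ be an orthonormal basis matrix of $\mathcal A$, and put
$$Q(\mathcal U)=A^{\mathrm T}(I-P_{\mathcal U})A+K^{-2d}I,\qquad H=\int A^{\mathrm T}F_KWW^{\mathrm T}F_K^{\mathrm T}A.$$
Then $\mathrm{tr}\,HQ(\mathcal U)=\mathcal M(\mathcal U)+K^{-2d}\,\mathrm{tr}\,H$. By (7) and (11), $K^{-2d}\,\mathrm{tr}\,H\le\alpha^2\|W\|_{op}^2\le2R/C_0$. So (16) implies
$$\mathrm{tr}\,HQ(\mathcal V')\le5\kappa^2R/C_0=R/(16\kappa)\le\tfrac12\,\mathrm{tr}\,HQ(\mathcal V).$$
As $H\succeq0$ and $H\ne0$, the matrix $Q(\mathcal V)^{-1/2}Q(\mathcal V')Q(\mathcal V)^{-1/2}$ has an eigenvalue at most $1/2$. All its eigenvalues are at most one, because $\mathcal V\subset\mathcal V'$. Hence $\det Q(\mathcal V')\le\frac12\det Q(\mathcal V)$.

The determinant never increases and stays in $[K^{-2dr},2^r]$. There are therefore at most $C\ell<\ell^2$ active rounds, and some round is inactive. By monotonicity, $\gamma_R(S(\widehat{\mathcal V}))<C_0\tau$, and (8) completes the proof. ∎

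### Proof of Theorem 2

**Lemma 4.** *Under the assumptions of Theorem 2, there is $c_1\in(0,1)$ such that, if $\psi\le c_1$, the following hold with high probability.*

*(a) $\sigma^2\|M\|_{op}^2\le C\psi\lambda^2$.*

*(b) $\|F_KM^{\mathrm T}\|_2\le CL$ and $\|(F-F_K)M^{\mathrm T}\|_\infty\le CLK^{-d}$.*

*(c) $\gamma_R(M\Gamma_vM^{\mathrm T})\ge c\lambda^2$ for all unit vectors $v\in\mathcal A$.*

*Proof.* Write $\mu+F_K[x]=\Theta z_{\mathcal A}(x)$. Then $Y_0=T+\Xi$ with $T=Z\Theta^{\mathrm T}+E$, where $Z$, $E$ and $\Xi$ have rows $z_{\mathcal A}(x_i)^{\mathrm T}$, $\eta_i^{\mathrm T}$ and $\epsilon_i^{\mathrm T}$. The matrix $Z$ has at most $n_0/2$ columns. With high probability,
$$Z^{\mathrm T}Z\succeq\frac{n_0}{2\kappa}I,\qquad\|E\|^2\le Cn_0\alpha^2,\qquad\|\Xi\Xi^{\mathrm T}-(\mathrm{tr}\,\Sigma)I\|_{op}\le C\sigma^2(n_0+\sqrt{n_0q}). \tag{17}$$
The first bound follows from Lemmas 1 and 2, as $\ell^2K/n_0\to0$. The second follows from the exponential moment of $\|\eta\|^2$. For the third, apply (F2) to $\Xi^{\mathrm T}\theta\sim N(0,\Sigma)$, for $\theta$ in a $1/4$-net of the unit sphere with at most $9^{n_0}$ points.

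Let $P$ project onto a subspace of $\mathbb R^q$ that has dimension at most $n_0$ and does not depend on $\Xi$. By (F1),
$$\mathbb P\{\|\Xi P\|_{op}>\sigma(2\sqrt{n_0}+z)\}\le e^{-z^2/2}. \tag{18}$$
We may thus assume $\|\Xi P\|_{op}\le3\sigma\sqrt{n_0}$ both for the row space of $T$ and for the range of $\Theta$.

Put $\varrho=n_0\lambda^2$. With $P$ the projection onto the row space of $T$,
$$\pm(T\Xi^{\mathrm T}+\Xi T^{\mathrm T})\preceq\tfrac12TT^{\mathrm T}+2\,\Xi P\Xi^{\mathrm T}.$$
By (17) and the definition of $\psi$, it follows that
$$\tfrac12TT^{\mathrm T}-C\sqrt\psi\,\varrho I\preceq Y_0Y_0^{\mathrm T}-(\mathrm{tr}\,\Sigma)I\preceq\tfrac32TT^{\mathrm T}+C\sqrt\psi\,\varrho I.$$
The maps $T^{\mathrm T}$ and $E^{\mathrm T}$ agree on the null space of $Z^{\mathrm T}$, whose dimension is at least $n_0/2$. Hence $\gamma_{n_0}(TT^{\mathrm T})\le2\|E\|^2/n_0\le C\psi\varrho$, and so $|\gamma_{n_0}(Y_0Y_0^{\mathrm T})-\mathrm{tr}\,\Sigma|\le C\sqrt\psi\,\varrho$.

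For small $c_1$, the matrix in braces in (4) therefore lies between $\Lambda/2$ and $2\Lambda$, where $\Lambda=TT^{\mathrm T}+\varrho I$. Since $\|\Lambda^{-1/2}T\|_{op}\le1$, every $w$ satisfies
$$\frac1{\sqrt2}\Big(\|\Lambda^{-1/2}Tw\|-\frac{\|\Xi w\|}{\sqrt\varrho}\Big)\le\|Mw\|\le\sqrt2\Big(\|w\|+\frac{\|\Xi w\|}{\sqrt\varrho}\Big). \tag{19}$$

(a) This follows from (19) and $\|\Xi\|_{op}^2\le C\sigma^2(n_0+q)$.

(b) The rows of $F_K(u)$ lie in the range of $\Theta$, on which $M$ is bounded by a constant by (19). This gives the first bound. For the second, write
$$F-F_K=\sum_{k\ge0}(F_{2^{k+1}K}-F_{2^kK}).$$
On each of its $2^{k+1}K$ intervals, the $k$-th term is a matrix polynomial of degree less than $t$ with columns in $\mathcal A$. Its rows therefore lie in a fixed space of dimension at most $rt$. Apply (18) with $z=\sqrt{n_0}+k$ to each of these spaces. The total failure probability is at most $CKe^{-n_0/2}$. By (19), $M$ has norm at most $C(1+k)$ on the spaces of level $k$. By (6), the sum is at most $\sum_kC(1+k)L(2^kK)^{-d}\le CLK^{-d}$.

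(c) Write $F_K(u)^{\mathrm T}v=\Theta_vb(u)$. Then $\Theta_v=\Theta J_v$ for a matrix $J_v$ with orthonormal columns. The matrix $\Gamma_v-\Theta_v\Theta_v^{\mathrm T}$ is positive semidefinite with trace at most $\alpha^2$. Weyl's inequality gives
$$\gamma_{2R}(\Theta_v\Theta_v^{\mathrm T})\ge\lambda^2-\alpha^2/R\ge\lambda^2/4.$$
Let $Z^+=Z(Z^{\mathrm T}Z)^{-1}$. By (17), $\|E^{\mathrm T}Z^+\|^2\le C\alpha^2$. The $(R+1)$-th singular value of $E^{\mathrm T}Z^+$ is thus at most $C\alpha/\sqrt R\le\lambda/4$.

Intersecting the corresponding singular subspaces, we find an $R$-dimensional subspace of the range of $J_v$ in which every unit vector $\omega$ satisfies
$$\|w\|\ge\lambda/2\quad\text{and}\quad\|E^{\mathrm T}Z^+\omega\|\le\|w\|/2,\qquad\text{where }w=\Theta\omega.$$
For $\theta=Z^+\omega$ we have $T^{\mathrm T}\theta=w+E^{\mathrm T}Z^+\omega$. Consequently,
$$\theta^{\mathrm T}Tw\ge\|w\|^2/2,\qquad\theta^{\mathrm T}\Lambda\theta\le\tfrac94\|w\|^2+2\kappa\lambda^2\le11\kappa\|w\|^2.$$
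The Cauchy–Schwarz inequality gives $\|\Lambda^{-1/2}Tw\|\ge\|w\|/(2\sqrt{11\kappa})$. Also $\|\Xi w\|/\sqrt\varrho\le3\sqrt\psi\|w\|$, since $w$ is in the range of $\Theta$. For small $c_1$, (19) yields $\|Mw\|\ge c\lambda$. So $M\Theta_v$ has $R$ singular values at least $c\lambda$. None of the events used depends on $v$. ∎

We now prove the theorem. Since $\|\widehat F-F\|_2\le2L$, we may assume $\psi\le c_1$. For the same reason we may discard events of probability at most $Cn^{-2d}\le CK_1^{-2d}$.

Condition on a first stage for which Lemma 4 holds. The data $(x_i,My_i)$ follow model (1) with $n_0$ responses and components $FM^{\mathrm T}$. They satisfy (A1), (A4) and (7), and (A2) with noise level $\sigma^2\|M\|_{op}^2$. Write $\widehat P=P_{\widehat{\mathcal V}}$. Theorem 1 gives, with high probability,
$$\gamma_R\Big(M\Big\{\int F^{\mathrm T}(I-\widehat P)F\Big\}M^{\mathrm T}\Big)\le C\psi\lambda^2.$$
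Let $\vartheta=\|(I-\widehat P)P_{\mathcal A}\|_{op}$. For some unit vector $v\in\mathcal A$ we have $P_{\mathcal A}(I-\widehat P)P_{\mathcal A}\succeq\vartheta^2vv^{\mathrm T}$. The matrix above therefore dominates $\vartheta^2M\Gamma_vM^{\mathrm T}$, and Lemma 4(c) gives $\vartheta^2\le C\psi$. With (6),
$$\|F-\widehat PF_{K_1}\|_2^2\le CL^2(\psi+K_1^{-2d}). \tag{20}$$

In the last stage, let $Z$ be the design matrix. It has $n_1=\lfloor n/3\rfloor$ rows and at most $C\ell^3K_1$ columns. By Lemmas 1 and 2, $Z^{\mathrm T}Z\succeq n_1I/(2\kappa)$ with high probability. On this event, the squared distance from the least squares estimate to $\widehat PF_{K_1}$ is at most
$$\frac{4\kappa}{n_1}\Big(\sum_i\|(F-\widehat PF_{K_1})[x_i]\|^2+\|P_Z\Xi\|^2\Big),$$
where $P_Z$ projects onto the column space of $Z$ and $\Xi$ is the error matrix. The expectation of this bound is at most $C\|F-\widehat PF_{K_1}\|_2^2+C\ell^3K_1q\sigma^2/n$. The final projection does not increase the distance to $F$, so (20) proves the theorem. ∎

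### Proof of Proposition 1

The function $g$ is bounded by a constant and, since $t>d$,
$$\|\Delta_h^tg(u)\|^2\le C\sum_kk^{-2d-1}\min(1,kh)^{2t}\le Ch^{2d}. \tag{21}$$
Let $\Xi=(\Xi_1,\dots,\Xi_r)$. By (F1), $\|\Xi\|_{op}\le2$ with probability at least $1-e^{-cq}$, which gives (A3). Assumption (A4) is immediate.

Collect the vectors $L^{-1}k^{d+1/2}\int g_k(F^\delta)^{\mathrm T}a_i$, for $k\le s$ and $i\le r$, as the columns of a matrix. It equals $\Xi_0+\delta\Xi$, with $\Xi_0$ nonrandom. Project it onto the orthogonal complement of the range of $\Xi_0$, which has dimension at least $7q/8$. By (F1), its $rs$ singular values are at least $\delta/4$ with probability at least $1-e^{-cq}$.

Now take any unit vector $v$ in the span of the $a_i$. The coefficients of $(F^\delta)^{\mathrm T}v$ on $g_1,\dots,g_k$ form a $q\times k$ matrix whose singular values are at least $\delta Lk^{-d-1/2}/4$. Bessel's inequality finishes the proof. ∎

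### Proof of Theorem 3

Denote the four terms of (5) by $\rho_1,\dots,\rho_4$, and put $m=p/n$.

*Part (i).* If $p>n^2/\ell^{12}$ or $\nu q>n$, then $\rho\ge\ell^{-24d}$, and the zero estimator suffices. Otherwise $3R\le n$, so $s\ge3R$. Apply Theorem 2 with
$$\lambda=\beta L(3R)^{-d-1/2},\qquad K_1=\min\{K,\lceil(n/(\nu q))^{1/(2d+1)}\rceil\},$$
where $K_1=K$ if $\nu=0$. Then $\psi\le\ell^C(\rho_2+\rho_3+\rho_4)$. The other two terms of the risk bound are at most $\ell^CL^2(\rho_1+n^{-2d})$, and $n^{-2d}\le\rho_2$.

*Part (ii).* Take $\mu=0$ and $F=a\phi^{\mathrm T}$. Put $k_0=\lfloor m/4\rfloor\ge1$ and
$$\theta_k=c_0Lk^{-d-1/2},\qquad\phi^0=\sum_{k\le s}\theta_kg_k\mathbf e_k.$$
Fix a smooth function $\varphi$ that is supported in $(0,1)$, is antisymmetric about $1/2$ and has $\int\varphi^2=2$. For an integer $N$, let $\varphi_b(u)=\varphi(2Nu-b)$ for $N\le b<2N$. These bumps lie in disjoint cells of $[1/2,1]$, and $\int\varphi_b^2=1/N$.

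All our curves have the form $\phi=O\phi^0+\sum_b\varphi_bc_b$, with $O$ a linear map and $c_b\in\mathbb R^q$. Suppose that
$$\tfrac12\le\|a\|\le2,\qquad\max_b\|c_b\|\le c_0LN^{-d},\qquad\tfrac12\|w\|\le\|Ow\|\le2\|w\|\ \text{ on }\mathrm{span}(\mathbf e_1,\dots,\mathbf e_s). \tag{22}$$
The $t$-th differences of the bump part are at most $Cc_0LN^{-d}\min(1,Nh)^t\le Cc_0Lh^d$. With (21), this gives (A3) when $c_0$ is small. On $[0,1/2]$ the bumps vanish, and the $g_k$ are orthogonal with squared norm $1/2$. Hence $\lambda_k(F)\ge\theta_k/8$. So (22) implies $F\in\mathcal F_s$, with $\beta_0=c_0/8$.

*The term $\rho_1$.* For $\sigma>0$, take $a=\mathbf e_1$, $O=I$ and $N=\lceil(n/(\nu q))^{1/(2d+1)}\rceil$. Let each coordinate of each $c_b$ be $\pm c_0LN^{-d}/\sqrt q$. Changing one sign gives Kullback–Leibler divergence $2c_0^2nN^{-2d-1}/(\nu q)\le2c_0^2$. Assouad's lemma yields $\mathcal R\ge cN^{-2d}\ge c\min(1,\rho_1)$.

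*A reduction for the other terms.* Draw $a\sim N(0,I/p)$, and draw $\phi$ independently. In each construction, (22) holds with high probability, and the first $k_0$ coordinates of $\phi$ are those of $\phi^0$. Given $\widehat F$, let $\widehat a$ be the projection of $(\int\widehat f_{j1}g_1/\theta_1)_{j\le p}$ onto the ball of radius 2. On (22), $\|\widehat a-a\|\le\|\widehat F-F\|_2/\theta_1$.

Let $X_k=(g_k(x_{ij}))\in\mathbb R^{n\times p}$. The first $k_0$ responses depend on $a$ only through its projection onto the span of the rows of $X_1,\dots,X_{k_0}$. Condition on the design and on this projection. The rest of $a$ is Gaussian in dimension $p'\ge3p/4$, and its prior information has trace $pp'$.

Let $\mathcal I$ be the trace of the Fisher information about $a$ in the remaining responses, with $\phi$ integrated out of the likelihood, averaged over $a$ and the design. By (F5) and Jensen's inequality, $\mathbb E\|\widehat a-a\|^2\ge\frac9{16}(1+\mathcal I/p^2)^{-1}$. The complement of (22) contributes at most $n^{-2d-1}$ to this expectation, by the Cauchy–Schwarz inequality. Thus
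$$\mathcal R\ge c\,(1+\mathcal I/p^2)^{-1}-Cn^{-2d-1}. \tag{23}$$

If $s\le k_0$, the choice $\phi=\phi^0$ gives $\mathcal I=0$ and hence $\mathcal R\ge c$. From now on $s>k_0$, so $p<4n^2$, and sums over $k$ run over $k_0<k\le s$.

We need one moment bound. Let $h_1,h_2,\dots$ be finitely many bounded orthonormal functions, with weights $w_1,w_2,\dots\ge0$. Define the kernel $\mathsf k(u,u')=\sum_lw_lh_l(u)h_l(u')$ and the $n\times n$ matrix
$$\mathsf S(a)_{ii'}=\sum_{j,j'}a_ja_{j'}\mathsf k(x_{ij},x_{i'j'}).$$
Its derivative in $a_j$ is $\partial_j\mathsf S=T_j+T_j^{\mathrm T}$, where $(T_j)_{ii'}=\sum_{j'}a_{j'}\mathsf k(x_{ij},x_{i'j'})$. We have $\mathbb E(T_j)_{ii'}^2=p^{-1}\sum_{j'}\mathbb E\,\mathsf k(x_{ij},x_{i'j'})^2$, and each summand equals $\sum_lw_l^2$ unless $(i',j')=(i,j)$. Therefore
$$\sum_j\mathbb E\|\partial_j\mathsf S\|^2\le4pn^2\sum_lw_l^2+4n\sup_u\mathsf k(u,u)^2. \tag{24}$$
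Recall also that a Gaussian vector with mean $\mathsf m(a)$ and covariance $\Omega(a)$ has information $\|\Omega^{-1/2}\partial_j\mathsf m\|^2+\frac12\|\Omega^{-1/2}(\partial_j\Omega)\Omega^{-1/2}\|^2$ about $a_j$.

*The term $\rho_3$.* For $\sigma>0$, take $\phi=\phi^0$. Then $\mathcal I=np\sum_k\theta_k^2/\sigma^2\le Cnp\,m^{-2d}/\nu$. Hence $\mathcal I/p^2\le C/\rho_3$.

*The term $\rho_4$.* Again let $\sigma>0$. Since $\rho_4=\rho_3^2q/n$, the previous case suffices if $q<32n$. Otherwise put $q'=q-k_0\ge16s$, and use no bumps. Let $O$ fix $\mathbf e_1,\dots,\mathbf e_{k_0}$ and send $\mathbf e_{k_0+1},\dots,\mathbf e_s$ to independent $N(0,I/q')$ vectors in the last $q'$ coordinates. By (F1), (22) holds with high probability.

Given $a$ and the design, the last $q'$ response columns are independent $N(0,\sigma^2I+\mathsf S(a)/q')$, where $\mathsf S$ is built from the $g_k$ with weights $\theta_k^2$. Here $\sup\mathsf k(u,u)^2\le4n\sum_k\theta_k^4$. By (24),
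$$\mathcal I\le\frac1{2q'\sigma^4}\sum_j\mathbb E\|\partial_j\mathsf S\|^2\le\frac{Cpn^2m^{-4d-1}}{q\nu^2}.$$
Hence $\mathcal I/p^2\le C/\rho_4$.

*The term $\rho_2$.* We may remove the errors, since the statistician can add them back. Take $O=I$, $N=n\ell^3$ and $c_b=\sum_k\varsigma_k\zeta_{kb}\mathbf e_k$, where the $\zeta_{kb}$ are independent standard normal and
$$\varsigma_k^2=\frac{L^2N^{-2d}}{\ell^2}\cdot\frac{\theta_k}{\sum_{k'}\theta_{k'}}.$$
With high probability $\max\zeta_{kb}^2\le C\ell$, so (22) holds. Put $H_{ib}=\sum_ja_j\varphi_b(x_{ij})$. Given $a$ and the design, the response columns with $k_0<k\le s$ are independent $N(\theta_kX_ka,\varsigma_k^2\mathsf S(a))$. Here $\mathsf S(a)=HH^{\mathrm T}$ is built from the functions $\sqrt N\varphi_b$ with weights $1/N$. By (24), $\sum_j\mathbb E\|\partial_j\mathsf S\|^2\le Cpn$.

We claim that $\mathsf S(a)\succeq I/4$ with high probability. Given the design, $H_{ib}$ is centered normal with variance $v_{ib}=p^{-1}\sum_j\varphi_b(x_{ij})^2$. The entries within one row are independent, because the cells are disjoint. Hoeffding's inequality gives $\sum_bv_{ib}\ge3/4$ for all $i$, with high probability. The number of the $np$ values $x_{ij}$ in one cell is binomial with mean $p/(2\ell^3)$. So, with high probability, $\sum_iv_{ib}\le C\ell^{-3}$ for all $b$. By (F2) and the normal tail bound, with high probability
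$$\min_i\sum_bH_{ib}^2\ge\tfrac12,\qquad\max_b\sum_iH_{ib}^2\le C\ell^{-2}.$$

Reflecting within cell $b$ those coordinates of $x_i$ that lie in it preserves the law of the design and changes only the sign of $H_{ib}$. Given all the $|H_{ib}|$, the signs are therefore independent and symmetric. Apply the second part of (F4), conditionally, to the outer products of the columns of $H$. The failure probability is at most $ne^{-c\ell^2}$, which proves the claim.

Choose a smooth function $\chi\ge1/8$ with $|\chi'|\le1$ and $\chi(z)=z$ for $z\ge1/4$. Replace $\mathsf S(a)$ by $\chi(\mathsf S(a))$ in the conditional law of the responses. This changes the experiment only when the claim fails, so (23) remains valid with $\mathcal I$ computed in the modified experiment. In an eigenbasis of $\mathsf S$, the entries of $\partial_j\chi(\mathsf S)$ are those of $\partial_j\mathsf S$ multiplied by divided differences of $\chi$ (Bhatia, 1997, Theorem V.3.3). Hence $\|\partial_j\chi(\mathsf S)\|\le\|\partial_j\mathsf S\|$, and
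$$\mathcal I\le Cnp\sum_k\theta_k^2/\varsigma_k^2+Cspn.$$
As $d>1/2$, we have $\sum_k\theta_k\le CLm^{1/2-d}$. Using $s\le n$,
$$\mathcal I/p^2\le C\ell^2(N/m)^{2d}+Cn/m\le\ell^C(1+1/\rho_2).$$

Since $\rho_2\ge n^{-2d}$, the remainder in (23) is negligible compared with $\ell^{-C}\min(1,\rho)$. Taking the largest of the four lower bounds completes the proof. ∎

### Proof of Theorem 4

Let $a$ be uniform on a set of at least $e^{c'p}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. Such a set exists by Hoeffding's inequality for random sign vectors. Let $O$ be Haar distributed and independent of $a$. Two members of $\mathcal G$ with distinct vectors $a,a'$ from this set are at squared distance at least $3L^2/4$, as one sees by projecting orthogonally to $a'$.

Take $\mu=0$, and let $T$ be the $n\times q$ matrix with rows $\sum_ja_j\phi(x_{ij})^{\mathrm T}$. By (A1), $\mathbb E\|T\|^2\le\kappa nL^2$. Given $a$ and the design, the response matrix has the law of $(T+\Xi)O^{\mathrm T}$, where $\Xi$ has independent $N(0,\sigma^2)$ entries. If $q>n$, this law is unchanged when $T$ is replaced by $((TT^{\mathrm T})^{1/2},0)$, which differs from $T$ by an orthogonal factor on the right.

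In either case, the responses can be generated from at most $n^2$ Gaussian observations with variance $\sigma^2$, whose means have total square $\|T\|^2$. The Gaussian maximum entropy bound and Jensen's inequality show that the mutual information between $a$ and the data is at most
$$\frac{n^2}2\log\Big(1+\frac{\kappa L^2}{n\sigma^2}\Big).$$
For small $c$, this is at most $c'p/4$. By Fano's lemma, every rule for identifying $a$ errs with probability at least $1/2$ when $p$ is large. An estimate within squared distance less than $3L^2/16$ of $F$ identifies $a$. The risk is therefore at least $3L^2/32$. ∎

## Appendix: Table of notations

| Symbol | Meaning |
|---|---|
| $n,p,q$ | numbers of observations, predictors and responses |
| $F$, $F_K$ | matrix of component functions, and its spline projection |
| $\mathcal A$, $r$ | span of the columns of $F$, and the bound on its dimension |
| $\lambda_k(F)$ | smallest $k$-th singular value of a curve $F^{\mathrm T}v$, over unit $v\in\mathcal A$ |
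| $d,L,t$ | smoothness, radius and spline order |
| $\sigma^2$, $\nu$ | noise level, and $\sigma^2/L^2$ |
| $B(x)$, $z_{\mathcal V}(x)$ | spline matrix, and reduced regressors |
| $\ell,K,R,n_0,n_b$ | $\lceil\log n\rceil$, and the sizes in (3) |
| $W$, $M$ | rescaling matrix of a round, and compression matrix |
| $\mathcal F_s$, $\mathcal R$, $\rho$ | self-similar class, its normalized minimax risk, and the rate (5) |
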